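# Universally Consistent Fair Learning: A Trichotomy in the Format of Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness penalties are now applied to sensitive attributes of every format, in the expectation that more data and larger models lead to the best fair predictor. This work determines when any method can meet that expectation. Call $(\epsilon,\delta)$ learnable if a single rule, under every distribution, asymptotically has Jensen–Shannon unfairness at most $\epsilon$ and risk within $\delta$ of the best $\epsilon$-fair predictor. For statistical parity and attribute-blind prediction we prove a trichotomy. If the attribute takes finitely many values, every pair is learnable. If it takes countably infinitely many, exactly the pairs with $\epsilon>0$ are. If it is continuous, exactly the pairs with $\epsilon>0$ and $\delta>0$ are. Equalized odds obeys the same law with the attribute–response pair in place of the attribute, and we also settle the attribute-aware case. One convex program attains all the positive results, for every continuous loss. For the squared loss, the negative results cover the whole nontrivial range of $(\epsilon,\delta)$.

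## 1 INTRODUCTION

Supervised learning has a distribution-free foundation: some rules converge to the Bayes risk whatever the law of the data (Stone, 1977). It is natural to ask for the same in fair learning, with the best fair predictor in place of the Bayes predictor. The question has become pressing as the protected variables have moved from a few demographic groups to age, income, location and mixtures of these.

Let $X$ be the covariates, $Y$ the response, $A$ the sensitive attribute and $S$ the score issued by a model. We consider **independence**, $S\perp A$, and **separation**, $S\perp A\mid Y$ (Hardt et al., 2016). Sohn, Song and Lin (2024) gave one training scheme for both criteria and for all formats of $A$ and $Y$. It resamples $A$ and uses a discriminator to penalize a Jensen–Shannon divergence. Their theory bounds the estimation error for fixed network classes and a fixed penalty weight. It leaves open whether the learned model becomes fair in the true divergence, and optimal among all fair predictors, as these are allowed to grow.

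We answer this question for all learning rules at once. The format of the attribute is immaterial for writing down a penalty, but it decides what can be learned. The contributions are summarized in Table 1.

- First, the best exactly fair blind predictor cannot be learned once the attribute takes infinitely many values. Every rule that is always asymptotically fair is, on some distribution and along a sequence of sample sizes, no better than a constant. Yet on that distribution an exactly fair predictor nearly attains the Bayes risk.
- Second, with a continuous attribute no point of the fairness–accuracy frontier can be learned exactly. Every Bayes-consistent rule is almost maximally unfair infinitely often, on some distribution whose Bayes predictor is exactly fair.
- Third, there is no other obstruction. A regularized histogram version of the resampling penalty attains every remaining target, with no assumption on the distribution.

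**Table 1:** The learnable pairs $(\epsilon,\delta)$. Here $\mathcal W$ is the range of $A$ for independence and the range of $(A,Y)$ for separation.

| Predictor | Criterion | $\mathcal W$ finite | $\mathcal W$ countably infinite | $\mathcal W$ uncountable |
|---|---|---|---|---|
| Blind | Independence | all | $\epsilon>0$ | $\epsilon>0$ and $\delta>0$ |
| Blind | Separation | all | $\epsilon>0$ | $\epsilon>0$ and $\delta>0$ |
| Aware | Separation | all | $\epsilon>0$ | $\epsilon>0$ and $\delta>0$ |
| Aware | Independence | all | all | $\delta>0$ |

## 2 RELATED WORKS

**Consistency with finitely many groups.** Chzhen et al. (2019) proved consistency for equal opportunity under continuity conditions, and Alabdulmohsin (2020) did so for a quadratically regularized post-processing rule. Aware regression under independence is solved by Wasserstein barycenters (Chzhen et al., 2020; Le Gouic et al., 2020). For blind prediction, Xian and Zhao (2024) and Chzhen et al. (2024) bound risk and unfairness by the errors of plug-in estimates. Rahimi et al. (2026) study universal learnability under finitely many constraints, assuming strict feasibility and a recovery condition. The first column of Table 1 is close to this literature. The main novelty lies in the other two.

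**Continuous attributes.** Mary et al. (2019), Romano et al. (2020), Jiang et al. (2022) and Sohn et al. (2024) designed penalties for general attributes. We know of no distribution-free theorem showing that such a method approaches the optimal risk while controlling the true divergence. Fooling a discriminator of limited capacity does not by itself control the Jensen–Shannon divergence (Arora et al., 2017). We close this gap with a quadratic regularizer like that of Alabdulmohsin (2020) and a convergence argument in the style of Mosco (1969).

**Impossibility results.** The familiar impossibility theorems of fairness say that a desirable predictor does not exist (Chouldechova, 2017; Pinzón et al., 2021). In ours it exists but cannot be learned. Rothblum and Yona (2018) found a computational barrier of this kind for metric fairness.

Our proofs hide dependence in fine digits, as Shah and Peters (2020) do, and diagonalize over sample sizes, as Devroye (1982) does. Sutherland (2026) combined these devices to rule out pointwise consistent tests of conditional independence. The instability behind Theorem 3 is related to the untestability of completeness (Canay et al., 2013). Our barriers are not caused by the difficulty of auditing a given model, since they already hold for unconditional independence, which can be tested consistently (Gretton and Györfi, 2010).

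## 3 METHODOLOGY

### 3.1 Learning Target for General $A$

Let $\mathcal X\subset\mathbb R^p$ be an uncountable Borel set, $\mathcal A\subset\mathbb R^l$ a Borel set with at least two points, and $\mathcal Y$ a Borel set with $\{0,1\}\subset\mathcal Y\subset[0,1]$. The law $P$ of $(X,A,Y)$ is arbitrary, and the loss $L:[0,1]^2\to[0,1]$ is continuous. We write $\mathrm{TV}$ for total variation distance and $\mathrm{JS}$ for Jensen–Shannon divergence in nats.

The input of a predictor is $I=X$ in the *blind* setting and $I=(X,A)$ in the *aware* setting. A predictor $h$ is a Markov kernel that draws a score $S\in[0,1]$ given $I$. Its risk is $R(h)=\mathbf E L(Y,S)$. Put
$$R^*=\inf_hR(h),\qquad R_0=\min_s\mathbf EL(Y,s).$$

To treat both criteria together, let $C$ be constant for independence and let $C=Y$ for separation. Put $W=(A,C)$, with range $\mathcal W=\mathcal A$ or $\mathcal A\times\mathcal Y$ respectively.

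**Definition 1 (Unfairness and Frontier).** Let $P^\circ_{S,W}$ be the law obtained by drawing $W\sim P_W$ and then $S\sim P_{S\mid C}$. Define
$$J(h)=\mathrm{JS}(P_{S,W},P^\circ_{S,W})=\mathbf E\,\mathrm{JS}(P_{S\mid W},P_{S\mid C}),\qquad V(\epsilon)=\inf\{R(h):J(h)\le\epsilon\}.$$

Thus $J(h)=0$ exactly when $S\perp A\mid C$. Up to an affine change, $J$ is the population penalty of Sohn et al. (2024) with an unrestricted discriminator and the exact weight.

Let $\psi(t)=\mathrm{JS}(\mathrm{Ber}(1),\mathrm{Ber}(t))$ and $\bar\epsilon=\psi(1/|\mathcal A|)$, so that $\bar\epsilon=\log2$ for infinite $\mathcal A$. Every predictor has $J(h)\le\bar\epsilon$ (Supplementary A.1).

A *rule* measurably maps $n$ i.i.d. observations to a predictor $\hat h_n$. It may use an independent random seed, which we regard as part of the sample. Both $R(\hat h_n)$ and $J(\hat h_n)$ are computed on a fresh observation, given the sample.

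**Definition 2 (Learnability).** A rule is $(\epsilon,\delta)$-consistent at $P$ if, in probability,
$$\big(J(\hat h_n)-\epsilon\big)_+\to0\quad\text{and}\quad\big(R(\hat h_n)-V(\epsilon)-\delta\big)_+\to0 .$$
The pair $(\epsilon,\delta)$ is *learnable* if some rule is $(\epsilon,\delta)$-consistent at every $P$.

No rate or uniformity in $P$ is required. Learnability of $(0,0)$ is the direct analogue of Stone's theorem.

### 3.2 Regularized Penalty with Resampled $A$

Fix Borel injections of $\mathcal X$, $\mathcal A$ and $\mathcal Y$ into $[0,1)$. For $m$ a power of two, let $[X]_m$ index the dyadic interval of length $1/m$ that contains the image of $X$. Define $[A]_m$ and $[C]_m$ likewise, and $[I]_m$ and $[W]_m$ componentwise. The $\sigma$-fields of the quantized variables increase to those of the original ones. Let $J_m$ be the unfairness computed with $[W]_m,[C]_m$ in place of $W,C$.

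Let $\mathcal H_K$ be the predictors with scores in $\{1/K,\dots,1\}$, viewed as maps into the probability simplex of $\mathbb R^K$. Let $\mathcal H_{m,K}$ be those that depend only on $[I]_m$.

Take $m=m_n$ to be the largest power of two not exceeding $n^{1/6}$. Let $\hat\Pi$ be the empirical mass function of $([I]_m,[A]_m,[C]_m)$, and put $\hat\beta(a,c)=\hat\Pi(a,c)/(\hat\Pi(a)\hat\Pi(c))$. On the quantized data, the penalty of Sohn et al. (2024) is
$$\hat R_F(h;D)=\hat{\mathbf E}\log D(S,[A]_m,[C]_m)+\hat{\mathbf E}\Big[\hat\beta([A']_m,[C]_m)\log\big(1-D(S,[A']_m,[C]_m)\big)\Big].$$
Here $\hat{\mathbf E}$ averages over a random data point, its score, and an independent draw $A'$ from the observed attributes. Set $\hat J(h)=\frac12\sup_D\hat R_F(h;D)+\log2$, where $D$ ranges over all $(0,1)$-valued functions. Our rule is the minimum-norm solution of
$$\min_{h\in\mathcal H_{m,K}}\ \hat{\mathbf E}L(Y,S)+\tau\,\hat{\mathbf E}\|h(I)\|^2\quad\text{subject to}\quad\hat J(h)\le\big(\sqrt\epsilon+3n^{-1/8}\big)^2. \tag{1}$$
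If $\delta=0$, take $\tau=0$ and $K=m_n$. If $\delta>0$, take $\tau=\delta/2$ and a fixed $K$ with $\omega(1/K)\le\delta/2$, where $\omega$ is the modulus of continuity of $L$.

Write $\hat F(h)$ for the objective in (1), and $F(h)=R(h)+\tau\mathbf E\|h(I)\|^2$.

**Proposition 1.** *Problem (1) is a feasible convex program. For every $P$, almost surely, $\sup_{\mathcal H_{m,K}}|\hat F-F|\to0$, and for all large $n$,*
$$\sup_{h\in\mathcal H_{m,K}}\Big|\sqrt{\hat J(h)}-\sqrt{J_m(h)}\Big|\le3n^{-1/8}.$$

The proof is in Supplementary A.2. The proposition controls only the dependence visible at resolution $m$. The quadratic term handles the rest. It forces the learned predictors to converge to a single limit, whose dependence on $W$ is eventually seen at every resolution.

## 4 THEORY

We state the characterization first and then the results that make it up. All proofs are in Supplementary B.

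**Theorem 1 (Trichotomy).** *For every continuous loss, each pair $(\epsilon,\delta)$ admitted by Table 1 is learnable. For the squared loss, no other pair with $0\le\epsilon<\bar\epsilon$ and $0\le\delta<1/4$ is learnable.*

This range is complete. For $\epsilon\ge\bar\epsilon$ the fairness constraint is void, and for $\delta\ge1/4$ the constant score $1/2$ succeeds.

### 4.1 Universal Consistency

**Theorem 2 (Consistency).** *Suppose that $\epsilon>0$, or that $\mathcal W$ is finite, or that predictors are aware and the criterion is independence. Then rule (1) is $(\epsilon,\delta)$-consistent, with almost sure convergence,*

*(a) at every $P$, if $\delta>0$;*

*(b) at every $P$ with $P_{I,W}\ll P_I\otimes P_W$, if $\delta=0$. When $\mathcal W$ is countable, this is every $P$.*

Part (a) includes separation with continuous $A$ and $Y$ and singular laws. Part (b) includes blind prediction whenever $(X,W)$ has a joint density.

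### 4.2 Loss of Utility under Exact Fairness

The barrier at $\epsilon=0$ needs only a weak notion of fairness.

**Definition 3 (Weak Fairness).** A rule is weakly fair at $P$ if $\mathbf E[\phi(S)v(W)\mid\hat h_n]\to0$ in probability, for every continuous $\phi$ and every bounded measurable $v$ with $\mathbf E[v(W)\mid C]=0$.

Weak fairness follows from $J(\hat h_n)\to0$. It also follows if only the Kolmogorov–Smirnov distance between $P_{S,W}$ and $P^\circ_{S,W}$ tends to zero. To see this, approximate $\phi$ uniformly and $v$ in $L^1(P_W)$ by step functions.

**Theorem 3 (Loss of Utility).** *Let predictors be blind and $L$ be any continuous loss. Fix $\gamma\in(0,1)$, a law $\mu$ of $(X,Y)$ with atomless $P_X$, and a law $\nu$ of $A$ that is not a point mass.*

- *For independence, assume that $\nu$ is not concentrated on a finite set.*
- *For separation, assume that $\mu\ge\kappa P_X\otimes\rho$ for some $\kappa>0$ and some probability $\rho$ such that $\nu\otimes\rho$ is not concentrated on a finite set.*

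*Let $\mathcal P$ consist of the laws with marginals $\mu$ and $\nu$, with $A\perp C$, and with density in $[1-\gamma,1+\gamma]$ relative to $\mu\otimes\nu$. If a rule is weakly fair throughout $\mathcal P$, then there are $P\in\mathcal P$, a deterministic predictor $h^*$ and integers $n_1<n_2<\cdots$ such that*
$$J(h^*)=0,\qquad R(h^*)\le R^*+\gamma,\qquad\liminf_kR(\hat h_{n_k})\ge R_0\quad\text{a.s.}$$

The rule may know $\mu$ and $\nu$. It then knows the Bayes predictor, the exact weight $\beta$, and the exact conditional sampler used by Romano et al. (2020). No choice of architectures or penalty weights $\lambda_n$ avoids the conclusion. Continuity of the density does not help either (Remark 1).

In the proof, fairness amounts to infinitely many linear constraints. Each can be repaired cheaply on its own small region of $\mathcal X$, but the repair is visible only at a fine resolution. At time $n_k$, the repairs with index at least $k$ are still invisible. The data then look as if they came from a law under which only uninformative predictors are fair.

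For separation, access to $A$ does not remove this barrier.

**Proposition 2.** *Consider aware predictors, separation, the squared loss and infinite $\mathcal W$. Let $\gamma\in(0,1)$. For every rule that is weakly fair at all laws, there are $P$ and $n_1<n_2<\cdots$ with $V(0)\le\gamma$ and $\liminf_kR(\hat h_{n_k})\ge(1-\gamma)/4$ almost surely.*

### 4.3 Loss of Fairness under Exact Optimality

Let $\mathcal P_0$ consist of the laws for which some deterministic function $h^*$ of $X$ has $R(h^*)=R^*$ and $(h^*(X),Y)\perp A$. On $\mathcal P_0$ both fairness criteria cost nothing.

**Theorem 4 (Loss of Fairness).** *Let $\mathcal W$ be uncountable, $L$ the squared loss and $\epsilon<\bar\epsilon$. Suppose that a blind or aware rule has $R(\hat h_n)\to R^*$ in probability throughout $\mathcal P_0$. Then there are $P\in\mathcal P_0$ and $n_1<n_2<\cdots$ such that*
$$\liminf_kJ(\hat h_{n_k})>\epsilon\quad\text{a.s.}$$
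*If $\mathcal A$ is uncountable, the same holds with binary labels for cross-entropy with logits in a symmetric compact interval. It also holds for absolute error when $\epsilon<\psi(1/2)=\frac34\log\frac43$.*

For absolute error the failure concerns the decisions themselves. The proof shows that $1\{S>1/2\}$ agrees with a balanced function of $A$ with probability close to one.

**Corollary 1 (Penalized Risk).** *Let $\mathcal W$ be uncountable, $L$ the squared loss and $\lambda>0$. No rule satisfies*
$$R(\hat h_n)+\lambda J(\hat h_n)\to\inf_h\{R(h)+\lambda J(h)\}$$
*in probability for every $P$.*

This does not conflict with the estimation bound of Sohn et al. (2024), which concerns fixed classes. It shows that no way of enlarging those classes yields universal consistency for the unrestricted objective.

## 5 CONCLUSION

For blind prediction, Stone's theorem survives an exact fairness constraint precisely when $\mathcal W$ is finite. Infinitely many values force a positive fairness tolerance, and a continuum also forces a positive slack in risk. Both can be fixed as small as desired, but no data-driven schedule can send them to zero for all distributions.

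The results are asymptotic, and we report no experiments. The positive results use randomized scores. Theorem 4 concerns the Jensen–Shannon divergence rather than weaker distances, and Theorem 2(b) shows that it needs laws without a joint density. Rates under regularity conditions and the nonconvex criterion of sufficiency remain to be studied.

---

# Supplementary Materials

## A DETAILS OF SECTION 3

### A.1 Standard Facts

The divergence $\mathrm{JS}$ is jointly convex, does not increase under Markov kernels, and is at most $\log 2$. It satisfies $\mathrm{TV}^2/2\le\mathrm{JS}\le\mathrm{TV}$, by Pinsker's inequality and Lin (1991). Its square root is a metric (Endres and Schindelin, 2003). Hence
$$\Big|\sqrt{\mathrm{JS}(P,Q)}-\sqrt{\mathrm{JS}(P',Q')}\Big|\le\sqrt{\mathrm{TV}(P,P')}+\sqrt{\mathrm{TV}(Q,Q')}.\tag{2}$$

Any two uncountable standard Borel spaces are Borel isomorphic (Kechris, 1995, Theorem 15.6). We may therefore build $X$ on any convenient standard Borel space, and likewise $A$ when $\mathcal A$ is uncountable.

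To check $J\le\bar\epsilon$ for finite $\mathcal A$, condition on $(S,C)$ and use convexity:
$$J(h)=\mathbf E\,\mathrm{JS}(P_{A\mid S,C},P_{A\mid C})\le\mathbf E\sum_aP(a\mid C)\,\psi\big(P(a\mid C)\big).$$
Here $\psi(t)=\log2+\frac12[t\log t-(1+t)\log(1+t)]$. The second derivative of $t\psi(t)$ is $\log\frac t{1+t}+\frac1{2(1+t)}<0$. So the sum is largest for uniform weights, where it equals $\bar\epsilon$.

### A.2 Proof of Proposition 1

Let $\Pi$ be the true mass function of $([I]_m,[A]_m,[C]_m)$. Define
$$\Pi^\circ(i,a,c)=\Pi(i,c)\Pi(a\mid c),\qquad(h\Pi)(s,a,c)=\sum_ih_s(i)\Pi(i,a,c),$$
and use the same notation for $\hat\Pi$. Conditional laws on null cells are arbitrary. Then $J_m(h)=\mathrm{JS}(h\Pi,h\Pi^\circ)$.

The two terms of $\hat R_F$ are integrals against $h\hat\Pi$ and $h\hat\Pi^\circ$. Pointwise maximization over $D$, as in Goodfellow et al. (2014), gives $\hat J(h)=\mathrm{JS}(h\hat\Pi,h\hat\Pi^\circ)$. This is convex in $h$ and vanishes for constant $h$, so (1) is convex and feasible.

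Let $\Delta=\|\hat\Pi-\Pi\|_1$. There are at most $m^3\le\sqrt n$ support points, so $\mathbf E\Delta\le n^{-1/4}$. McDiarmid's inequality gives $\Pr(\Delta>2n^{-1/4})\le e^{-\sqrt n/2}$. Thus $\Delta\le2n^{-1/4}$ eventually, almost surely. The triangle inequality gives
$$\|\hat\Pi^\circ-\Pi^\circ\|_1\le\Delta+\sum_{a,c}\big|\Pi(c)\hat\Pi(a\mid c)-\Pi(a,c)\big|\le3\Delta .$$
By (2), uniformly in $h$ and for all large $n$,
$$\Big|\sqrt{\hat J(h)}-\sqrt{J_m(h)}\Big|\le\sqrt{\Delta/2}+\sqrt{3\Delta/2}\le3n^{-1/8}.$$

Finally,
$$\sup_h|\hat F(h)-F(h)|\le\tau\Delta+\sum_i\max_s\big|(\hat{\mathbf E}-\mathbf E)\big[L(Y,s)1\{[I]_m=i\}\big]\big|.$$
By Hoeffding's inequality and Borel–Cantelli, each deviation on the right is eventually at most $n^{-2/5}$. There are at most $m^2\le n^{1/3}$ cells, so the bound tends to zero. ∎

## B DETAILS OF SECTION 4

### B.1 Proof of Theorem 2

Regard $\mathcal H_K$ as a closed, bounded, convex subset of $L^2(P_I;\mathbb R^K)$. In the next two lemmas $K$ is fixed.

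**Lemma 1.** *Let $g_n\in\mathcal H_K$ and $m_n\to\infty$. If $g_n\to g$ in norm, then $J(g_n)\to J(g)$ and $J_{m_n}(g_n)\to J(g)$. If $g_n\to g$ weakly, then $\liminf J_{m_n}(g_n)\ge J(g)$.*

*Proof.* For simplex-valued random vectors $f,f'$, let $\Psi(f,f')=\mathbf E\,\mathrm{JS}(f,f')$. This functional is convex and $L^2$-continuous, hence weakly lower semicontinuous. We have
$$J_m(g)=\Psi\big(\mathbf E[g(I)\mid[W]_m],\ \mathbf E[g(I)\mid[C]_m]\big),$$
and the same formula without quantization gives $J(g)$.

By martingale convergence, the two quantized conditional expectation operators converge strongly to the unquantized ones. They are self-adjoint contractions. So they carry a norm convergent sequence to a norm convergent one, and a weakly convergent sequence to a weakly convergent one. In both cases the limits are $\mathbf E[g(I)\mid W]$ and $\mathbf E[g(I)\mid C]$. The claims follow. ∎

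**Lemma 2.** *Under the hypothesis of Theorem 2, let $h\in\mathcal H_K$ satisfy $J(h)\le\epsilon$. Then there are $h_m\in\mathcal H_{m,K}$ with $h_m\to h$ in norm and $J_m(h_m)\le\epsilon$ for all large $m$.*

*Proof.* Let $g_m=\mathbf E[h(I)\mid[I]_m]$, so that $g_m\to h$. Let $u$ be the constant uniform vector.

Suppose $\epsilon>0$. Lemma 1 gives $\theta_m:=1-\epsilon/\max\{\epsilon,J_m(g_m)\}\to0$. By convexity, $h_m=(1-\theta_m)g_m+\theta_mu$ works.

Suppose $\epsilon=0$, with aware predictors and independence. Then $[I]_m$ determines $[A]_m$, so $\mathbf E[g_m\mid[A]_m]=\mathbf E[h\mid[A]_m]=\mathbf Eh$. Take $h_m=g_m$.

Suppose $\epsilon=0$ and $\mathcal W$ is finite. Then $J_m=J$ for large $m$. The operator
$$\Lambda f=\mathbf E[f(I)\mid W]-\mathbf E[f(I)\mid C]$$
has finite rank and satisfies $\Lambda1=0$. Moreover, $J(g)=0$ exactly when $\Lambda g=0$ coordinatewise.

Functions of $[I]_m$, over all $m$, are dense in $L^2(P_I)$. Since the range of $\Lambda$ is finite dimensional, it is already the image of the functions of $[I]_{m_0}$ for some $m_0$. Let $\Lambda^+$ be a linear right inverse with values in these functions.

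Put $e_m=\Lambda^+\Lambda g_m$ coordinatewise. Since $\Lambda g_m\to\Lambda h=0$, we get $\theta_m:=K\|e_m\|_\infty\to0$. The coordinates of $e_m$ sum to $\Lambda^+\Lambda1=0$. Hence, for large $m$,
$$h_m=(1-\theta_m)(g_m-e_m)+\theta_mu$$
belongs to $\mathcal H_{m,K}$ and satisfies $\Lambda h_m=0$. ∎

We now work on the almost sure event of Proposition 1. For large $n$, every $h\in\mathcal H_{m,K}$ with $J_m(h)\le\epsilon$ is feasible in (1). Also $\sqrt{J_m(\hat h_n)}\le\sqrt\epsilon+6n^{-1/8}$. Therefore
$$\limsup_nJ_{m_n}(\hat h_n)\le\epsilon,\qquad F(\hat h_n)\le\inf\{F(h):h\in\mathcal H_{m_n,K},\ J_{m_n}(h)\le\epsilon\}+o(1).\tag{3}$$
Rounding the scores of any predictor to the grid of size $K$ does not increase $J$. It increases $R$ by at most $\omega(1/K)$.

**Part (a).** The set $\{h\in\mathcal H_K:J(h)\le\epsilon\}$ is nonempty, closed and convex. The continuous, strongly convex functional $F$ has a unique minimizer $h_\tau$ on it. By rounding and the bound $\|h(I)\|\le1$,
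$$R(h_\tau)\le F(h_\tau)\le V(\epsilon)+\omega(1/K)+\tau\le V(\epsilon)+\delta.$$

Lemma 2 and (3) give $\limsup F(\hat h_n)\le F(h_\tau)$. Let $\bar h$ be a weak subsequential limit of $\hat h_n$. Lemma 1 and (3) give $J(\bar h)\le\epsilon$, and weak lower semicontinuity gives $F(\bar h)\le F(h_\tau)$. Hence $\bar h=h_\tau$. By weak compactness, the whole sequence converges weakly to $h_\tau$.

Since $R$ is a bounded linear functional, $R(\hat h_n)\to R(h_\tau)$. Since $\tau>0$, it follows that $\limsup\|\hat h_n\|_{L^2}\le\|h_\tau\|_{L^2}$. The convergence is therefore in norm, and Lemma 1 yields $J(\hat h_n)\to J(h_\tau)\le\epsilon$.

**Part (b).** Now $F=R$. Take any $h$ with $J(h)\le\epsilon$, round it to a dyadic grid of size $K'$, and apply Lemma 2. Since $\mathcal H_{m,K'}\subset\mathcal H_{m,m}$ for $m\ge K'$, (3) gives $\limsup R(\hat h_n)\le R(h)+\omega(1/K')$. Hence $\limsup R(\hat h_n)\le V(\epsilon)$.

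Let $f=dP_{I,W}/d(P_I\otimes P_W)$. For a $\sigma$-field $\mathcal G\subset\sigma(W)$, the law of $I$ given $\mathcal G$ has $P_I$-density $\mathbf E_{P_I\otimes P_W}[f\mid I,\mathcal G]$. Martingale convergence in $L^1(P_I\otimes P_W)$ gives
$$t_m:=\mathbf E\,\mathrm{TV}(P_{I\mid[W]_m},P_{I\mid W})\to0,\qquad t'_m:=\mathbf E\,\mathrm{TV}(P_{I\mid[C]_m},P_{I\mid C})\to0.$$
Apply (2) to the four laws on $[0,1]\times\mathcal W$ with marginal $P_W$ and conditional score laws $P_{S\mid W}$, $P_{S\mid C}$, $P_{S\mid[W]_m}$ and $P_{S\mid[C]_m}$. For every predictor $h$,
$$\Big|\sqrt{J(h)}-\sqrt{J_m(h)}\Big|\le\sqrt{t_m}+\sqrt{t'_m}.$$
With (3), this gives $\limsup J(\hat h_n)\le\epsilon$.

If $\mathcal W$ is countable, a $P_I\otimes P_W$-null set has a $P_I$-null section at every atom of $W$. It is therefore $P_{I,W}$-null. ∎

### B.2 Freezing a Coin

Given integers $q\ge2$ and $M\ge1$ and a *key* $\xi=(\xi_0,\dots,\xi_{M-1})\in\mathbb Z_q^M$, define
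$$\xi[u]=\lfloor qMu\rfloor+\xi_{\lfloor Mu\rfloor}\pmod q,\qquad u\in[0,1).$$
Call $M$ the *resolution* and the intervals $[t/M,(t+1)/M)$ the *cells*. Two properties are immediate.

- **(F1)** For every key, $\xi[\cdot]$ takes each value on exactly a fraction $1/q$ of each cell.
- **(F2)** For a uniformly random key, its values at points in distinct cells are independent and uniform.

Suppose an observation with law $P$ is generated from a uniform variable $U\in[0,1)$, other variables, and a *coin* $G$. The coin is uniform on $\mathbb Z_q$ and independent of all the rest. *Freezing* the coin means replacing $G$ by $\xi[U]$, which gives a law $P_\xi$. Among $n$ copies of $U$, two share a cell with probability at most $n^2/M$. By (F2),
$$\mathrm{TV}\big(\mathbf E_\xi P_\xi^{\,n},P^n\big)\le n^2/M.\tag{4}$$

**Lemma 3.** *Start from a law $P_1$. Suppose that, for every sufficiently large power of two $M_k$ and every key $\xi^k$ of that resolution, $P_{k+1}$ is obtained from $P_k$ by freezing a coin, and $\mathrm{TV}(P_{k+1},P_k)\le2^{-k}$. Suppose that $(r-R(\hat h_n))_+\to0$ in probability under every possible $P_k$.*

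*Then the resolutions, the keys and $n_1<n_2<\cdots$ can be chosen so that $\liminf_kR(\hat h_{n_k})\ge r$ almost surely under $P=\lim_kP_k$.*

*Proof.* Once $M_1,\dots,M_{k-1}$ are fixed, there are finitely many possible $P_k$. Choose $n_k>n_{k-1}$ so that, for each of them, the event
$$E_k=\{R_{P_k}(\hat h_{n_k})<r-1/k\}$$
has probability at most $2^{-k}$. Then choose $M_k\ge2^kn_k^2$.

Draw all keys independently and uniformly. As a set of samples, $E_k$ depends only on $\xi^1,\dots,\xi^{k-1}$. Apply (4) at each step $j\ge k$ and pass to the total variation limit:
$$\mathbf E_\xi P^{n_k}(E_k)\le2^{-k}+\sum_{j\ge k}n_k^2/M_j\le3\cdot2^{-k}.$$
Some choice of keys therefore has $\sum_kP^{n_k}(E_k)<\infty$. Conclude by Borel–Cantelli and the bound $|R_P-R_{P_k}|\le2^{1-k}$. ∎

### B.3 Proof of Theorem 3

**Step 1: test functions.** Let $P^0=\mu\otimes\nu$. For independence, put $Q=P^0$ and $\kappa=1$. For separation, let $Q$ be the law under which $X,A,Y$ are independent with laws $P_X,\nu,\rho$. In both cases $\kappa Q\le P^0$. Under $Q$ we have $X\sim P_X$, $X\perp W$ and $A\perp(X,Y)$.

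Choose nonzero, mutually orthogonal $v_1,v_2,\dots\in L^2(Q_W)$ with
$$|v_j|\le1,\qquad\int v_j(a,c)\,\nu(da)=0\quad\text{for all }c.$$
If $\nu$ is not finitely supported, orthogonalize and rescale centered indicators of subsets of $\mathcal A$. Otherwise, multiply one centered function of $a$ by infinitely many bounded orthogonal functions in $L^2(\rho)$.

**Step 2: the fair predictor.** Minimizing the conditional risk over a fine grid $\{s_0,\dots,s_{q-1}\}$ gives a deterministic $g$ with $R(g)\le R^*+\gamma/2$. Since $P_X$ is atomless, some function $U=U(X)$ is uniform on $[0,1)$. Fix an integer $t$ with $2^{-t}\le\gamma/2$, and let
$$O_j=\{U\ge2^{1-t-j}\},\qquad\Gamma_j=O_{j+1}\setminus O_j,\qquad\pi_j=P_X(\Gamma_j)=2^{-t-j}.$$
We use dyadic resolutions $M_j\ge1/\pi_j$, so that $\Gamma_j$ is a union of cells. Given the keys, set
$$h^*=g\ \text{ on }O_1,\qquad h^*=s_{\xi^j[U]}\ \text{ on }\Gamma_j.$$
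Then $R(h^*)\le R^*+\gamma$.

**Step 3: constraints and repairs.** Let $B_1,B_2,\dots$ list a countable algebra generating the Borel sets of $\mathcal X$, with each member repeated infinitely often. Define
$$w_j=1_{O_j}\big(1_{B_j}-P_X(B_j\mid O_j)\big),$$
$$\alpha_{j,i}=-\frac q{\pi_j}\int w_j1\{h^*=s_i\}\,dP_X,\qquad r_j=1_{\Gamma_j}\,\alpha_{j,\xi^j[U]}.$$
The function $w_j$ is centered and vanishes off $O_j$. Hence $\sum_i\alpha_{j,i}=0$, and $\alpha_{j,i}$ depends only on the keys before $\xi^j$. By (F1), $r_j$ is centered and
$$\int(w_j+r_j)\,1\{h^*=s_i\}\,dP_X=0\quad\text{for all }i,j.\tag{5}$$

The functions $w_j$ and $r_j$ have disjoint supports and are bounded by $q/\pi_j$. With $c_j=\kappa\gamma2^{-j}\pi_j/q$, define for $1\le k\le\infty$
$$dP_k=dP^0+\Big[\sum_{j\ge1}c_jw_j(x)v_j(a,c)+\sum_{j<k}c_jr_j(x)v_j(a,c)\Big]dQ.$$
The bracket is bounded by $\kappa\gamma$ in absolute value. Integrating out $a$ shows that $(X,Y)\sim\mu$. Since $w_j$ and $r_j$ are centered, $W$ has the same law as under $P^0$. Thus $P_k\in\mathcal P$. Also $\mathrm{TV}(P_{k+1},P_k)\le2^{-k}$ and $P_k\to P_\infty$.

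By (5), $(h^*(X),W)$ has the same law under $P_\infty$ as under $P^0$. Hence $J(h^*)=0$ under $P_\infty$.

To see that $P_{k+1}$ arises by freezing, draw $X\sim P_X$ and a coin $G\in\mathbb Z_q$. Then draw $(A,Y)$ from
$$P_k(\cdot\mid X)+c_k1_{\Gamma_k}(X)\,\alpha_{k,G}\,v_k\,Q(\cdot\mid X).$$
This is a probability measure by the same bounds. Averaging over $G$ gives $P_k$, and freezing $G$ gives $P_{k+1}$.

**Step 4: under $P_k$, a weakly fair rule is uninformative.** Fix $k<\infty$ and a continuous $\phi$. Put $\phi_n(x)=\int\phi(s)\,\hat h_n(ds\mid x)$. Under $P_k$ we have $\mathbf E[v_j(W)\mid C]=0$. For $j\ge k$, orthogonality and weak fairness give
$$c_j\|v_j\|^2_{L^2(Q)}\int w_j\phi_n\,dP_X=\mathbf E_{P_k}[\phi(S)v_j(W)\mid\hat h_n]\to0$$
in probability.

Along the indices with $B_j=B$, we have $w_j\to1_B-P_X(B)$ in $L^1(P_X)$. The $\phi_n$ are uniformly bounded, and indicators of the algebra span a dense subspace of $L^1(P_X)$. Therefore
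$$\mathrm{Cov}\big(f(X),\phi_n(X)\big)\to0\quad\text{in probability, for every }f\in L^1(P_X).$$

Take $f(X)=\mathbf E[Y^d\mid X]$ and $\phi(s)=s^{d'}$. Since the predictor is blind, this gives $\mathrm{Cov}(Y^d,S^{d'})\to0$ for all integers $d,d'\ge0$. Approximating $L$ uniformly by polynomials, we obtain
$$R(\hat h_n)-\mathbf E[L(Y',S)\mid\hat h_n]\to0$$
in probability, where $Y'$ is an independent copy of $Y$. The subtracted term is at least $R_0$. Lemma 3 with $r=R_0$ completes the proof. ∎

**Remark 1.** For independence with $X$ and $A$ uniform on $[0,1]$, all the densities can be made continuous. Take $U=X$ and $v_j(a)=\cos2\pi ja$. Replace $w_j$ by a continuous centered function, bounded by one and vanishing off $O_j$, within $L^1$ distance $1/j$ of it. Multiply $r_j$ and the corresponding coin term by $1-\cos(2\pi qM_jx)$, and halve $c_j$. This factor has mean one on each subcell of length $1/(qM_j)$ and vanishes at its endpoints. Every step above still holds, and the series converges uniformly.

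### B.4 Proof of Proposition 2

Given $\hat h_n$, write $\bar s(a,y)=\mathbf E[S\mid A=a,Y=y]$ and $\bar s(y)=\mathbf E[S\mid Y=y]$. For an atom $(a,y)$, apply weak fairness with $\phi(s)=s$ and
$$v=\frac{1\{A=a,Y=y\}}{P(A=a,Y=y)}-\frac{1\{Y=y\}}{P(Y=y)}.$$
This gives $\bar s(a,y)-\bar s(y)\to0$ in probability.

In both constructions below, the labels $0$ and $1$ each have probability at least $(1-\gamma)/2$. Thus
$$R(\hat h_n)\ge\frac{1-\gamma}2\big[\bar s(0)^2+(1-\bar s(1))^2\big]\ge\frac{1-\gamma}4\big(1+\bar s(0)-\bar s(1)\big)^2.$$

Each construction uses a uniform $U$ and binary coins $G_1,G_2,\dots$. The coin $G_j$ matters with probability at most $2^{-j}$. Let $P_k$ be the law in which the coins $j<k$ are frozen. By Lemma 3, it suffices to show that $\bar s(0)-\bar s(1)\to0$ under each $P_k$, and that $V(0)\le\gamma$ under $P_\infty$.

**Infinite $\mathcal A$.** Choose distinct $a_1,a_2,\dots$. Let $X=U$, and independently let $(A,Y)=(a_j,G_j)$ with probability $2^{-j}$.

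Under $P_k$, the label is independent of $X$ in group $a_k$. So $\bar s(a_k,0)=\bar s(a_k,1)$, and hence $\bar s(0)-\bar s(1)\to0$. Under $P_\infty$, the predictor $h^*(u,a_j)=\xi^j[u]$ equals $Y$. It satisfies separation and has zero risk.

**Infinite $\mathcal Y$.** Name two attribute values $0$ and $1$, and choose distinct labels $y_{j,0},y_{j,1}\notin\{0,1\}$ for $j\ge1$. Let $X$ take values in $\{x_0,x_1\}\cup(\mathbb N\times[0,1))$. Draw $A$ uniformly from $\{0,1\}$. Independently choose one of the following branches.

- With probability $1-\gamma$, let $Y$ be a uniform bit and $X=x_Y$.
- With probability $\gamma2^{-j}/3$, let $X=x_A$ and $Y=y_{j,1}$.
- With probability $2\gamma2^{-j}/3$, let $X=(j,U)$ and $Y=y_{j,G_j}$.

Under $P_k$, for $a\in\{0,1\}$,
$$\bar s(a,a)=2\bar s(a,y_{k,1})-\bar s(a,y_{k,0}).$$
By weak fairness, the right side asymptotically does not depend on $a$. Hence $\bar s(0)-\bar s(1)\to0$.

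Under $P_\infty$, put $h^*(x_y,a)=y$ and $h^*((j,u),a)=(1-a)\,\xi^j[u]$. In either group the score equals $Y$ given $Y\in\{0,1\}$. It equals $0$ given $Y=y_{j,0}$, and it is a uniform bit given $Y=y_{j,1}$. So $J(h^*)=0$ and $R(h^*)\le\gamma$. ∎

### B.5 Proof of Theorem 4

At stage $k$, a feature $Z_k$ looks slightly predictive and unrelated to $A$, so a consistent rule must use it. In the final law, $Z_k$ is predictive only on a small set and is determined by $W$ elsewhere. The stage laws do not converge in total variation, so a direct coupling replaces Lemma 3.

Choose an integer $2\le q\le|\mathcal A|$ with $\psi(1/q)>\epsilon$, taking $q=2$ for absolute error. Choose $\gamma\in(0,1/2)$ with
$$\epsilon':=\min_{1-2\gamma\le t\le1}\mathrm{JS}\big(\mathrm{Ber}(t),\mathrm{Ber}(1/q)\big)>\epsilon.$$

**Step 1: the laws.** Identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. Take independent uniform variables
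$$\Sigma,\ Z'_j,\ H_j\in\mathbb Z_q,\qquad U_j,\ T_j\in[0,1),\qquad G_j\in\mathbb Z_{b_j}\qquad(j\ge1),$$
where the integers $b_j$ are chosen below. For $1\le k\le\infty$, the law $P_k$ freezes the coins with $j<k$. That is, it sets $G_j=\xi^j[U_j]$ and $H_j=\zeta^j[T_j]$ for keys of resolution $M_j$. Define
$$Z_j=\begin{cases}Z'_j,&G_j=0,\\ \Sigma+H_j \bmod q,&G_j\ne0,\end{cases}\qquad X=(U_j,Z_j)_{j\ge1},\qquad N=\inf\{j:G_j=0\}.$$
Draw a bit $B$ with mean $Z_N/(q-1)$ if $N$ is finite and $N\le k$, and with mean $1/2$ otherwise. Write $T=(T_j)_{j\ge1}$, and similarly $U$ and $Z'$.

*Case 1: $\mathcal A$ is uncountable.* Put $A=(\Sigma,T)$ and $Y=B$.

*Case 2: $\mathcal A$ is countable.* Then the criterion is separation and $\mathcal Y$ is uncountable. Since $\mathcal Y$ has two condensation points, there are $y_*$ and $d>0$ such that $\mathcal Y\cap[0,y_*-d]$ and $\mathcal Y\cap[y_*+d,1]$ are both uncountable. Let $\iota_0,\iota_1$ be Borel injections of $[0,1)^{\mathbb N}$ into these two sets. Put $A=\Sigma$. Given $(B,T)$, draw $Y\in\{\iota_0(T),\iota_1(T)\}$ with mean $y_*+d(2B-1)$.

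In both cases $W$ determines $(\Sigma,T)$.

**Step 2: every $P_k$ lies in $\mathcal P_0$.** The variables $Z_j$ with $j\ge k$ are i.i.d. uniform. They are independent of $\Sigma,U,T$, all the $G_i$, and the earlier $Z_i$. For this step we may therefore set $Z_j=Z'_j$ for $j\ge k$. In particular, $P_k$ does not depend on $b_j$ for $j>k$.

Now $\Pr(B=1\mid\Sigma,U,T,Z')=\eta_k(X)$, where
$$\eta_k(X)=\begin{cases}\dfrac{Z_N}{q-1},&N<k,\\[2mm] \dfrac12+\dfrac1{b_k}\Big(\dfrac{Z_k}{q-1}-\dfrac12\Big),&N\ge k.\end{cases}$$
For $k=\infty$, the second line is read as $1/2$. This is a function of $X$ because the frozen $G_j$ are functions of $U$.

Up to a term free of $s$, the conditional risk of the score $s$ given $(X,A)$ is $\ell(\eta_k(X),s)$, where
$$\ell(\eta,s)=\begin{cases}\eta L(1,s)+(1-\eta)L(0,s)&\text{in Case 1},\\ \big(s-y_*-d(2\eta-1)\big)^2&\text{in Case 2}.\end{cases}$$
So some function $h^*$ of $\eta_k(X)$ is a Bayes predictor, for both blind and aware prediction.

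Since $Z_N=Z'_N$, the pair $(\eta_k(X),B)$ is generated from $U$, $Z'$ and independent noise alone. It is therefore independent of $(\Sigma,T)$. In both cases this gives $(h^*(X),Y)\perp A$, so $P_k\in\mathcal P_0$. It also gives
$$\Sigma\perp(T,Y).\tag{6}$$

**Step 3: under $P_k$, a consistent rule reveals $Z_k$.** Fix $k<\infty$. On $\{N\ge k\}$, each value $z$ of $Z_k$ gives a unique minimizer $s_{k,z}$ of $\ell(\eta_k,\cdot)$, and these $q$ minimizers are distinct. For the squared loss this is immediate. For cross-entropy it holds once $b_k$ is large enough to keep the optimal logits in the allowed interval, which we require. For absolute error the two minimizers are $0$ and $1$.

Let $\mathrm{dec}_k(s)$ be the index $z$ of the nearest $s_{k,z}$, with ties broken toward the smallest index. By compactness, any score with $\mathrm{dec}_k(s)\ne Z_k$ has conditional excess risk at least some $c_k>0$ on $\{N\ge k\}$. Hence the event
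$$E_k=\{N\ge k,\ \mathrm{dec}_k(S)\ne Z_k\}$$
satisfies $P_k(E_k\mid\hat h_n)\le(R(\hat h_n)-R^*)/c_k$. By consistency and boundedness, its unconditional probability tends to zero.

Put $n_0=0$ and make the following choices successively for $k=1,2,\dots$.

1. Choose $b_k\ge2^k(n_{k-1}+1)/\gamma$.
2. Choose $n_k>n_{k-1}$ so that $E_k$ has probability at most $2^{-k}$ at sample size $n_k$, under each of the finitely many possible $P_k$.
3. Choose $M_k\ge2^k(n_k+1)^2$.

**Step 4: transfer to $P=P_\infty$.** Draw all keys independently and uniformly, and condition on those with index below $k$. The event $E_k$ is then determined by the $n_k$ training observations, one test observation and its score.

Consider the $n_k+1$ latent draws behind these observations. The probability that, for some $j\ge k$, two copies of $U_j$ or two copies of $T_j$ share a cell is at most
$$\sum_{j\ge k}(n_k+1)^2/M_j\le2^{1-k}.$$
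Off this event, (F2) lets us couple all frozen coins with $j\ge k$ to the independent coins of $P_k$. The observations from $P$ and $P_k$ then agree unless some draw has $k<N<\infty$. That has probability at most
$$(n_k+1)\sum_{j>k}1/b_j\le2^{-k}.$$

Hence $e_k:=P(E_k\mid\hat h_{n_k})$ has mean at most $4\cdot2^{-k}$ over keys and samples. By Fubini's theorem, we can fix keys for which $\sum_ke_k$ has finite mean. Then $e_k\to0$ almost surely.

**Step 5: unfairness.** By (F1), $P(N<\infty)\le\sum_j1/b_j\le\gamma$. On $\{N=\infty\}$ we have $Z_k=\Sigma+\zeta^k[T_k]$. Consider the event
$$\{\mathrm{dec}_k(S)=\Sigma+\zeta^k[T_k]\},$$
which is determined by $(S,W)$. For the predictor $\hat h_{n_k}$, its probability under $P_{S,W}$ is at least $1-\gamma-e_k$.

Under $P^\circ_{S,W}$, the score is drawn from $C$ alone. By (6), $\Sigma$ is then uniform and independent of $(S,T)$, so the event has probability $1/q$. Data processing gives $J(\hat h_{n_k})\ge\epsilon'$ as soon as $e_k\le\gamma$. ∎

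### B.6 Proofs of Theorem 1 and Corollary 1

Every entry of Table 1 is attained by Theorem 2. It remains to exclude the other pairs for the squared loss.

*Uncountable $\mathcal W$ and $\delta=0$.* On $\mathcal P_0$ we have $V(\epsilon)=R^*$. A rule that is $(\epsilon,0)$-consistent everywhere therefore satisfies the hypothesis of Theorem 4. The conclusion of that theorem contradicts its fairness guarantee.

*Infinite $\mathcal W$ and $\epsilon=0$.* A rule that is $(0,\delta)$-consistent everywhere is weakly fair everywhere. For aware separation, Proposition 2 gives a contradiction once $\gamma+\delta<(1-\gamma)/4$.

For blind prediction, let $X$ be uniform on $[0,1)$. With probability $1-\kappa$ let $Y=1\{X<1/2\}$, and otherwise draw $Y$ independently from $\rho$. Since $\mathcal W$ is infinite, $\nu$ and $\rho$ can be chosen as Theorem 3 requires. Here $R^*\le\kappa$ and $R_0\ge(1-\kappa)/4$. Theorem 3 gives a law with
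$$V(0)\le\kappa+\gamma,\qquad\liminf_kR(\hat h_{n_k})\ge(1-\kappa)/4\quad\text{a.s.}$$
For $\delta<1/4$ and small $\kappa,\gamma$, this contradicts $(0,\delta)$-consistency. Theorem 1 follows.

For Corollary 1, the infimum equals $R^*$ on $\mathcal P_0$. Convergence to it would force both $R(\hat h_n)\to R^*$ and $J(\hat h_n)\to0$ in probability throughout $\mathcal P_0$. Theorem 4 rules this out. ∎
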